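\documentclass{article}

\usepackage[left=1in, right=1in, top=1in, bottom=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmarepeat}{Repeat of Lemma}
\newtheorem{theoremrepeat}{Repeat of Theorem}
\newenvironment{proof}{\emph{Proof. }}{\hfill $\Box$\medskip}

\title{Lower Bounds on Look-Ahead for Superconvergent\\
Equally Spaced Derivative Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-point formula for $f^{(k)}(t)$ normally has error of order $h^{n-k}$, and the error
term of Bard and Basyrov shows that formulas using only the past and present cannot do better.
Centered formulas for even derivatives gain one order, but about half of their samples lie in
the future. In this paper we ask how much of the future is needed when the samples are equally
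spaced and include the present. For all large $n$, we prove that such a formula can gain an
order only if it uses more than $n^{0.424}$ future samples, whatever $k$ may be. It must also
be centered if $k\le n^{0.4244}$, or if $n+1$ has a regular prime factor above $n^{0.576}$.
Off-center formulas gain an order infinitely often when $n-k$ is $2$ or $3$, and only finitely
often for each other fixed value of $n-k$. In contrast, if past grid points may be skipped,
then one step of look-ahead is enough for every $k$.
\end{abstract}

\emph{MSC2020 Subject Classification:} 65D25, 11B68, 11B73, 11D41.

\section{Introduction}

Write $f_j$ for the sample $f(t+jh)$ of a smooth function. Three samples give either
$$ f''(t) = \frac{f_0-2f_{-1}+f_{-2}}{h^2}+O(h) \hspace{0.5in}\mbox{(the backward formula)} $$
or the more accurate
$$ f''(t) = \frac{f_1-2f_0+f_{-1}}{h^2}+O(h^2) \hspace{0.5in}\mbox{(the centered formula).} $$
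We say that an $n$-point formula for the $k$th derivative \emph{gains an order}, or is
superconvergent, if its error is $O(h^{n-k+1})$ for every smooth $f$. In real-time work each
future sample costs one step of delay, so one would like the gain without the symmetry.
Sometimes that is possible. The formula
$$ f^{(5)}(t) = \frac{10f_2-55f_1+126f_0-155f_{-1}+110f_{-2}-45f_{-3}+10f_{-4}-f_{-5}}{6h^5}+O(h^4) $$
gains an order with five past samples and only two future ones.

Bard and Basyrov [1] showed that the leading error term, for samples at the times
$t+\delta_jh$, is a multiple of the elementary symmetric polynomial of degree $n-k$ in the
$\delta$s. This is never zero if all $\delta_j\le0$. Sadiq and Viswanath [2] gave the same
criterion and proved that real nodes never gain two orders; see [3] for recent work on centered
formulas. Thus some knowledge of the future is required, and our question is how much.

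Suppose that the $\delta$s are the consecutive integers $-a,\ldots,b$, so that $b$ is the
look-ahead. For $b=1$, a gain means that two adjacent unsigned Stirling numbers of the first
kind are equal. Erd\H{o}s [4], proving a conjecture of Hammersley, showed that this happens only
in the case that gives the centered formula above. So $b\ge2$ once $n>3$, and that is the best
earlier bound known to us.

Our main result, Theorem~\ref{thm:main}, raises the bound to $b>n^{0.424}$ for all large $n$.
It also shows, for large $n$ and $k\le n^{0.4244}$, that only centered formulas gain an order.
Theorem~\ref{thm:prime} reaches the latter conclusion for every $k$, under an arithmetic
condition on $n+1$. In the other direction, Theorem~\ref{thm:fixed} gives infinitely many
off-center examples, and Theorem~\ref{thm:skip} shows that the lower bound fails if grid points
may be skipped. We do not determine the least look-ahead for every $n$; the remaining gap is
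described in Section~\ref{sec:open}.

Several ideas come from earlier work. Testing such symmetric functions at one prime near $n/k$
goes back to Erd\H{o}s and Niven [5] and is used in [4]. Chen and Tang [6] widened the range for
that prime by a constant factor. Here we use all the primes in a much wider range at once.
This produces many smaller formulas, and the main difficulty is to show that few of those can
gain an order themselves. The quantities in question are values of higher-order Bernoulli
polynomials, whose factors were studied $p$-adically by Adelberg [7]. The case $a=k$ gives the
numbers of Comtet studied by Lehmer [8]. The finiteness statement in Theorem~\ref{thm:fixed}
parallels work of Krasikov and Litsyn [9] on integer zeros of Krawtchouk polynomials.

\section{Preliminary Calculations}

Let $\delta_1,\ldots,\delta_n$ be distinct real numbers, and let $0<k<n$. The algorithm of [1]
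finds the unique $c_j$ such that $\sum_j c_jg(\delta_j)=g^{(k)}(0)$ for all polynomials $g$ of
degree less than $n$. Put $P(x)=\prod_j(x-\delta_j)$. The choice $g=x^n-P$ gives
$\sum_jc_j\delta_j^n=-P^{(k)}(0)$, and Taylor's Theorem then yields
$$ \frac1{h^k}\sum_{j=1}^n c_jf(t+\delta_jh)
 = f^{(k)}(t)-\frac{P^{(k)}(0)}{n!}f^{(n)}(t)\,h^{n-k}+O(h^{n-k+1}) $$
for smooth $f$. Therefore the formula gains an order if and only if $P^{(k)}(0)=0$.

\subsection{Some Convenient Notation}

By an \emph{equally spaced formula} we always mean one whose $\delta$s are $-a,\ldots,b$, with
integers $a,b\ge0$. It is \emph{centered} if $a=b$, and \emph{off-center} otherwise. We set
$$ n=a+b+1,\qquad d=a-b,\qquad m=n-k,\qquad P_{a,b}(x)=\prod_{j=-a}^{b}(x-j), $$
and we let $C_k(a,b)$ be the coefficient of $x^k$ in $P_{a,b}$. Moving the midpoint to the
origin, we have
\begin{equation}\label{eq:centered}
P_{a,b}(x)=Q_n(x+d/2),\qquad k!\,C_k(a,b)=Q_n^{(k)}(d/2),\qquad
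\mbox{where }\ Q_n(x)=\prod_{j=1}^n\Bigl(x-j+\frac{n+1}2\Bigr).
\end{equation}
By Rolle's Theorem, $Q_n^{(k)}$ has $m$ simple real zeros, and they are symmetric about $0$.
Hence exchanging $a$ and $b$ does not affect whether a formula gains an order. A centered
formula gains an order exactly when $m$ is odd, that is, when $k$ is even. No equally spaced
formula with $k=1$ gains an order, because $0$ is a simple zero of $P_{a,b}$.

We write $X\ll Y$ or $Y\gg X$ if $X$ is at most an absolute constant times $Y$. The elementary
symmetric polynomial of degree $i$ is denoted by $\sigma_i$, with $\sigma_i=0$ for $i<0$.
If its arguments are $0<y_1\le\cdots\le y_M$, then for $i\ge1$
\begin{equation}\label{eq:sigma}
(y_1+\cdots+y_{M-i+1})\,\sigma_{i-1}\ \le\ i\,\sigma_i\ \le\ \sigma_1\,\sigma_{i-1},
\end{equation}
since $i\sigma_i$ is obtained by multiplying each term of $\sigma_{i-1}$ by the sum of the
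$y$s missing from it.

\subsection{A Generating Function}

The substitution $z=e^s-1$ shows that the residue of $e^{ys}(e^s-1)^{-n-1}$ at $s=0$ is
$\binom{y-1}{n}$. This is a classical identity of N\"orlund. Put $y=x+a+1$, so that
$\binom{y-1}{n}=P_{a,b}(x)/n!$, and differentiate $k$ times at $x=0$. The result is
\begin{equation}\label{eq:gen}
Q_n^{(k)}(d/2)=\frac{n!}{2^m}\,F_m(d,n+1),\qquad\mbox{where }\quad
\sum_{m\ge0}F_m(d,N)\,s^m=e^{ds}\Bigl(\frac{s}{\sinh s}\Bigr)^{N}.
\end{equation}
The same calculation proves \eqref{eq:gen} for every real $d$.

\subsection{The Zeros of the Derivatives}

We need three facts about real zeros. The first is the barrier estimate of Marcus, Spielman,
and Srivastava [10].

\begin{lemma}\label{lem:barrier}
Let $g$ be a real polynomial of degree $n$ whose zeros are all real and less than $z$.
If $0<k<n$, then every zero of $g^{(k)}$ is less than $z-k\,g(z)/g'(z)$.
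\end{lemma}

For a fixed $k\ge1$ and for $n>k$, let $\xi_1(n)<\xi_2(n)<\cdots$ be the $\lfloor m/2\rfloor$
positive zeros of $Q_n^{(k)}$.

\begin{lemma}\label{lem:zeros}
For $1\le j\le m/2$ we have
\begin{enumerate}
\item $\xi_j(n+2)<\xi_j(n)$,
\item $\xi_j(n)\ll\sqrt{mn}$,
\item $\xi_j(n)\gg j\sqrt{n/m}$, provided that $m\le n/2$.
\end{enumerate}
\end{lemma}

The last fact says that a centered formula loses its extra order when it is moved slightly.

\begin{lemma}\label{lem:near}
If $k$ is even and $0<kd\le2b$, then $C_k(a,b)\neq0$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:barrier}, \ref{app:zeros}, and \ref{app:near}.

\section{Off-Center Formulas that Gain an Order}

\subsection{Formulas of a Fixed Order}

Since $(s/\sinh s)^N=1-Ns^2/6+(5N^2+2N)s^4/360-\cdots$, we find
$$ F_1=d,\qquad F_2=\frac{3d^2-N}{6},\qquad F_3=\frac{d(d^2-N)}{6}. $$
A pair of integers $(d,n)$ comes from an equally spaced formula exactly when $|d|<n$ and
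$d\equiv n+1\pmod 2$. Together with \eqref{eq:gen}, this proves the first three parts of the
following theorem.

\begin{theorem}\label{thm:fixed}
Consider the off-center equally spaced formulas with a given value of $m=n-k$.
\begin{enumerate}
\item If $m=1$, then none gains an order.
\item If $m=2$, then those that gain an order are given by $n=3d^2-1$ with $|d|\ge2$.
\item If $m=3$, then those that gain an order are given by $n=d^2-1$ with $|d|\ge3$.
\item If $m\ge4$, then only finitely many gain an order.
\end{enumerate}
\end{theorem}

Part~4 is proved in Appendix~\ref{app:fixed}; the proof gives no effective bound on $n$.
The fifth-derivative formula of the introduction is the case $d=3$ of Part~3. For positive $d$
that family has look-ahead $b=(n-1-\sqrt{n+1})/2$.

\subsection{Formulas that Skip Grid Points}

Much less look-ahead is needed if we are free to choose the past samples, even when they have
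to stay on the grid. As in [1], let $\Delta=\max_j|\delta_j|$.

\begin{theorem}\label{thm:skip}
For every $k\ge1$ there is a formula for $f^{(k)}(t)$ that gains an order, whose $\delta$s are
distinct integers, and whose only positive $\delta$ is $1$. Every such formula has
$\Delta+1>e^{k-2\sqrt k-1}$.
\end{theorem}

The construction, given in Appendix~\ref{app:skip}, adapts the greedy algorithm of Fibonacci
and Sylvester for Egyptian fractions.

\section{Lower Bound Theorems}

\subsection{Reduction Modulo a Prime}

Keeping only every $p$th sample turns an equally spaced formula into a smaller one. If the
large formula gains an order, then the small one does so modulo $p$.

\begin{lemma}\label{lem:descent}
If $C_k(a,b)=0$, then every prime $p$ divides $C_k(\lfloor a/p\rfloor,\lfloor b/p\rfloor)$.
\end{lemma}

\begin{proof}
Write $a_p=\lfloor a/p\rfloor$ and $b_p=\lfloor b/p\rfloor$. Separating the multiples of $p$
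from the other nodes gives
$$ p^{-(a_p+b_p+1)}P_{a,b}(px)=P_{a_p,b_p}(x)\prod_{-a\le j\le b,\ p\,\nmid\, j}(px-j). $$
Modulo $p$, the last product is a nonzero constant. Now compare the coefficients of $x^k$.
\end{proof}

Our primes will come from the theorem of Baker, Harman, and Pintz [11]: for all large $x$, the
interval $(x,x+x^{0.525}]$ contains $\gg x^{0.525}/\log x$ primes. Adding up disjoint intervals
of this kind, we see that for large $Y$
\begin{equation}\label{eq:primes}
(Y-H,\,Y]\ \mbox{ contains }\gg H/\log Y\mbox{ primes whenever }\ Y^{0.525}\le H\le Y/2.
\end{equation}

\subsection{The Look-Ahead Estimate}

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. If an equally spaced formula
with $n\ge n_0$ points gains an order, then
\begin{enumerate}
\item either it is centered or $k>n^{0.4244}$,
\item in both cases $a>n^{0.424}$ and $b>n^{0.424}$.
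\end{enumerate}
\end{theorem}

\begin{proof}
For Part~1, suppose that $n$ is large, $a>b$, $C_k(a,b)=0$, and $2\le k\le n^{0.4244}$.
Put $Y=(n-1)/k$.

\emph{Step 1: the smaller formulas.}
For a prime $p\le Y$, let $a_p$ and $b_p$ be as above, and put $n_p=a_p+b_p+1$ and
$d_p=a_p-b_p\ge0$. Then
\begin{equation}\label{eq:floors}
\frac{n-1}{p}-1<n_p\le\frac{n-1}{p}+1,\qquad \Bigl|d_p-\frac dp\Bigr|<1.
\end{equation}
In particular $n_p\ge k$. We claim that
\begin{equation}\label{eq:offcenter}
C_k(a_p,b_p)=0\quad\mbox{implies}\quad n_p>k\ \mbox{ and }\ d_p>0.
\end{equation}
If $n_p=k$, the coefficient is $1$. If $n_p>k$ and $d_p=0$, then the smaller formula is
centered, so its coefficient vanishes only if $k$ is even. In that case $k\le2b_p$ and $d<p$
give $kd\le2b$, and Lemma~\ref{lem:near} contradicts $C_k(a,b)=0$. This proves the claim.

\emph{Step 2: small $k$.}
Suppose that $k\le n^{0.3}$. Since $Y^{0.475}\gg n^{0.3325}$, we may take $H=Y/(k+1)$ in
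\eqref{eq:primes}. This gives a prime $p$ with $(n-1)/(k+1)<p\le Y$. By \eqref{eq:floors},
$n_p$ is $k$ or $k+1$, and so $C_k(a_p,b_p)$ is $1$ or $(k+1)d_p/2$. It is nonzero by
\eqref{eq:offcenter}. Since $d_p\le k$ and $p>k+1$, it is not divisible by $p$, which
contradicts Lemma~\ref{lem:descent}. From now on, $k>n^{0.3}$.

\emph{Step 3: many smaller formulas must gain an order.}
Set
$$ U_0=n^{0.151},\qquad U_1=n^{0.1511},\qquad L=Y/k\gg n^{0.1512}. $$
Let $U$ be either $U_0$ or $U_1$, so that $U=o(k)$, and consider the interval
$$ I_U=\Bigl(\frac{n-1}{k+U},\,Y\Bigr]\subset(Y/2,\,Y]. $$
Its length is at least $UL/2$. This exceeds $Y^{0.525}$, because
$Y^{0.525}/L=k^{1.475}(n-1)^{-0.475}\ll n^{0.15099}$. By \eqref{eq:primes}, $I_U$ contains
$\gg UL/\log n$ primes, and all of them exceed $\sqrt n$.

Sort these primes into classes according to the value of $n_p$. Both $a_p$ and $b_p$ are
nonincreasing in $p$, so they are constant on each class. By \eqref{eq:floors} we have
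$0\le n_p-k<U+1$, so there are at most $U+2$ classes. Also by \eqref{eq:floors}, each class lies
in an interval of length $2(n-1)/(n_p^2-1)$, and so has $\ll L$ members. Call a class
\emph{vanishing} if $C_k(a_p,b_p)=0$.

For any other class, $C_k(a_p,b_p)$ is a nonzero integer with
$$ |C_k(a_p,b_p)|\le\binom{n_p}{n_p-k}\,n_p^{\,n_p-k}\le n^{2(U+1)}. $$
Every prime of the class divides this integer, by Lemma~\ref{lem:descent}. Hence the class has
at most $4(U+1)$ members. Altogether the nonvanishing classes hold $\ll U^2=o(UL/\log n)$
primes. We conclude that
\begin{equation}\label{eq:many}
I_U\ \mbox{ has }\gg U/\log n\mbox{ vanishing classes, for }U=U_0\mbox{ and for }U=U_1.
\end{equation}

\emph{Step 4: few smaller formulas can gain an order.}
By \eqref{eq:centered} and \eqref{eq:offcenter}, each vanishing class has an index $j$ such that
$d_p/2=\xi_j(n_p)$. There is at least one vanishing class in $I_{U_0}$, and Part~2 of
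Lemma~\ref{lem:zeros} shows that it has $d_p\ll\sqrt{U_0k}$. By \eqref{eq:floors} it follows
that $d/Y\ll\sqrt{U_0k}$, and then that $d_p\ll\sqrt{U_0k}$ for every prime in $(Y/2,Y]$.
Part~3 of Lemma~\ref{lem:zeros} now bounds the index of any vanishing class in $I_{U_1}$:
$$ j\ll d_p\sqrt{U_1/k}\ll\sqrt{U_0U_1}. $$

Each index belongs to at most two classes, one for each parity of $n_p$. Indeed, suppose that
$p$ and $q$ lie in vanishing classes with the same index, and that $n_q-n_p$ is positive and
even. Part~1 of Lemma~\ref{lem:zeros} gives $d_q<d_p$. These two integers have the same parity,
so $d_q\le d_p-2$. However, $q<p$, and so \eqref{eq:floors} gives
$$ d_q>\frac dq-1>\frac dp-1>d_p-2. $$

Thus $I_{U_1}$ has $\ll\sqrt{U_0U_1}=o(U_1/\log n)$ vanishing classes. This contradicts
\eqref{eq:many}, and Part~1 is proved.

\emph{Step 5: the look-ahead.}
Part~2 is clear for centered formulas, so let $a>b$. Apply Lemma~\ref{lem:barrier} to
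$g=P_{a,b}$ with $z=2b+1$. Here $g'(z)/g(z)=\sum_{i=b+1}^{b+n}1/i\le1+\log n$, and $0$ is a
zero of $g^{(k)}$. Therefore
$$ n^{0.4244}<k<(2b+1)(1+\log n), $$
which gives $b>n^{0.424}$ for large $n$.
\end{proof}

\subsection{When $n+1$ Has a Large Prime Factor}

Recall that a prime $p\ge5$ is \emph{regular}, in Kummer's sense, if it divides none of the
numerators of the Bernoulli numbers $B_2,B_4,\ldots,B_{p-3}$, and \emph{irregular} otherwise.

\begin{lemma}\label{lem:kummer}
Suppose that $n+1=pw$ with $p$ prime and $w<p$. If $w\le k<n$ and $C_k(a,b)=0$, then $p$ divides
both $a+1$ and $b+1$. If moreover $a\ne b$, then $p$ is irregular.
\end{lemma}

The proof is in Appendix~\ref{app:kummer}. The lemma says nothing about $k<w$, but
Theorem~\ref{thm:main} covers those values when $p$ is large enough.

\begin{theorem}\label{thm:prime}
Consider the equally spaced $n$-point formulas, for all $k$ at once.
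\begin{enumerate}
\item If $n+1$ is an odd prime or twice an odd prime, then no off-center formula gains an order.
\item If $n$ is sufficiently large and $n+1$ has a prime factor $p>n^{0.576}$, then an
off-center formula can gain an order only if $p$ is irregular and divides both $a+1$ and $b+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Part~1 we have $w\le2$, while a gain requires $k\ge2$. Lemma~\ref{lem:kummer} makes $a+1$ and
$b+1$ positive multiples of $p$ whose sum is at most $2p$, so $a=b$. In Part~2 we have
$w=(n+1)/p<n^{0.4244}<p$, while an off-center gain requires $k>n^{0.4244}$ by
Theorem~\ref{thm:main}. So the lemma applies again.
\end{proof}

By Mertens' estimate for $\sum1/p$, the integers $n$ in Part~2 have density
$\log(1/0.576)>0.55$. For these $n$, the look-ahead of an off-center formula that gains an order
is at least $p-1$.

\subsection{The Remaining Gap}\label{sec:open}

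The examples of Theorem~\ref{thm:fixed} have look-ahead $n/2-O(\sqrt n)$, far above the bound of
Theorem~\ref{thm:main}. We know of no off-center equally spaced formula with $m\ge4$ that gains
an order, but we have not proved that there is none. Nor have we computed $n_0$. The argument of
Theorem~\ref{thm:main} needs $L\approx n/k^2$ to be large, so better results on primes would not
by themselves raise its exponent beyond $1/2$.

\section*{The Bibliography}

\begin{enumerate}
\item G. Bard and A. Basyrov. ``Error Bounds on Derivatives during Simulations.''
arXiv:1212.0280, 2012.
\item B. Sadiq and D. Viswanath. ``Finite Difference Weights, Spectral Differentiation, and
Superconvergence.'' \emph{Math. Comp.} 83, 2014. (pp. 2403--2427). arXiv:1102.3203.
\item M. Bencomo, J. Igot, and E. Maltes. ``Superconvergence of Centered Finite Difference
Approximations.'' arXiv:2609.15831, 2026.
\item P. Erd\H{o}s. ``On a Conjecture of Hammersley.'' \emph{J. London Math. Soc.} 28, 1953.
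(pp. 232--236).
\item P. Erd\H{o}s and I. Niven. ``Some Properties of Partial Sums of the Harmonic Series.''
\emph{Bull. Amer. Math. Soc.} 52, 1946. (pp. 248--251).
\item Y.-G. Chen and M. Tang. ``On the Elementary Symmetric Functions of $1,1/2,\ldots,1/n$.''
\emph{Amer. Math. Monthly} 119, 2012. (pp. 862--867).
\item A. Adelberg. ``On the Degrees of Irreducible Factors of Higher Order Bernoulli
Polynomials.'' \emph{Acta Arith.} 62, 1992. (pp. 329--342).
\item D. H. Lehmer. ``Numbers Associated with Stirling Numbers and $x^x$.''
\emph{Rocky Mountain J. Math.} 15, 1985. (pp. 461--479).
\item I. Krasikov and S. Litsyn. ``On Integral Zeros of Krawtchouk Polynomials.''
\emph{J. Combin. Theory Ser. A} 74, 1996. (pp. 71--99).
\item A. Marcus, D. Spielman, and N. Srivastava. ``Finite Free Convolutions of Polynomials.''
\emph{Probab. Theory Related Fields} 182, 2022. (pp. 807--848).
\item R. Baker, G. Harman, and J. Pintz. ``The Difference between Consecutive Primes, II.''
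\emph{Proc. London Math. Soc.} 83, 2001. (pp. 532--562).
\item C. L. Siegel. ``\"Uber einige Anwendungen diophantischer Approximationen.''
\emph{Abh. Preuss. Akad. Wiss., Phys.-Math. Kl.}, 1929, no.~1.
\item I. Schur. ``Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen
Polynome.'' \emph{J. Reine Angew. Math.} 165, 1931. (pp. 52--58).
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:barrier}}\label{app:barrier}

\begin{lemmarepeat}
Let $g$ be a real polynomial of degree $n$ whose zeros are all real and less than $z$.
If $0<k<n$, then every zero of $g^{(k)}$ is less than $z-k\,g(z)/g'(z)$.
\end{lemmarepeat}

\begin{proof}
Let $\rho_1\ge\cdots\ge\rho_n$ be the zeros. For $x>\rho_1$, put $s_i=\sum_j(x-\rho_j)^{-i}$ and
$\psi=g/g'=1/s_1$. By the Cauchy--Schwarz inequality, $\psi''=2(s_2^2-s_1s_3)/s_1^3\le0$, so
$\psi$ is concave.

Since $n\ge2$, we have $\psi(z)<z-\rho_1$. Thus $z_1=z-\psi(z)$ exceeds all zeros of $g$ and of
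$g'$. Concavity gives $\psi(z)\le\psi(z_1)+\psi'(z_1)\psi(z)$, and hence
$$ 0<\frac{g''(z_1)}{g'(z_1)}=\frac{1-\psi'(z_1)}{\psi(z_1)}\le\frac1{\psi(z)}. $$
So when we repeat the argument with $(g',z_1)$ in place of $(g,z)$, the next step to the left is
at least as long as the first. After $k$ steps we reach a point that is at most $z-k\psi(z)$ and
that exceeds all zeros of $g^{(k)}$.
\end{proof}

\section{Proof of Lemma \ref{lem:zeros}}\label{app:zeros}

\begin{lemmarepeat}
For $1\le j\le m/2$ we have $\xi_j(n+2)<\xi_j(n)$ and $\xi_j(n)\ll\sqrt{mn}$. If $m\le n/2$, then
also $\xi_j(n)\gg j\sqrt{n/m}$.
\end{lemmarepeat}

\begin{proof}
Let $J=\lfloor m/2\rfloor$.

\emph{Part 1.} We have $Q_{n+2}=(x^2-(n+1)^2/4)\,Q_n$. So each nontrivial real linear combination
of $Q_n$ and $Q_{n+2}$ has the form $g=(\alpha x^2+\beta)Q_n$. We claim that $g^{(k)}$ has no
multiple zero $\xi>0$.

If all zeros of $g$ are real, then by Rolle's Theorem such a $\xi$ would be a zero of $g$ of
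multiplicity at least $k+2\ge3$. But the positive zeros of $g$ are at most double. In the other
case $\alpha x^2+\beta$ has two nonreal zeros. Then $g$ changes sign $n$ times, and so $g^{(k)}$
has at least $m$ zeros of odd multiplicity. By symmetry both $\xi$ and $-\xi$ would be multiple
zeros, forcing $\deg g^{(k)}\ge m+4$. The degree is only $m+2$, so the claim holds.

It follows that the Wronskian of $Q_n^{(k)}$ and $Q_{n+2}^{(k)}$ has no positive zero. Therefore
these polynomials have no common positive zero, and $Q_{n+2}^{(k)}/Q_n^{(k)}$ is strictly
monotone on each of the $J+1$ intervals into which the $\xi_j(n)$ divide $(0,\infty)$. The
numerator has $J+1$ positive zeros, so it has exactly one in each interval. This gives
$\xi_j(n+2)<\xi_j(n)$.

\emph{Part 2.} The zeros of $Q_n$ are symmetric and lie in $[-n/2,n/2]$. Hence
$Q_n'(z)/Q_n(z)\le nz/(z^2-n^2/4)$ for $z>n/2$. With $z=n\sqrt{n/m}$, Lemma~\ref{lem:barrier}
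gives
$$ \xi_j(n)<\frac{mz}{n}+\frac{kn}{4z}\le\frac54\sqrt{mn}. $$

\emph{Part 3.} Let $\tau_i$ be $\sigma_i$ evaluated at the squares of the $\lfloor n/2\rfloor$
positive zeros of $Q_n$. Then
$$ Q_n^{(k)}(x)=\sum_{i=0}^{J}(-1)^i\,\tau_i\,\frac{(n-2i)!}{(m-2i)!}\,x^{m-2i}. $$
For $1\le i\le J\le n/4$, the sum on the left of \eqref{eq:sigma} has at least $n/4$ terms, and
its $r$th term is at least $r^2/4$. So $\tau_{i-1}/\tau_i\le Km/n^3$ for an absolute constant
$K$. Vieta's formulas now give
$$ \xi_j^{-2j}\le\sigma_j(\xi_1^{-2},\ldots,\xi_J^{-2})
=\frac{\tau_{J-j}}{\tau_J}\cdot\frac{(n-2J+2j)!}{(n-2J)!}\cdot\frac{(m-2J)!}{(m-2J+2j)!}
\le\frac{(Km/n)^j}{(2j)!}. $$
The bound follows from $(2j)!\ge(2j/e)^{2j}$.
\end{proof}

\section{Proof of Lemma \ref{lem:near}}\label{app:near}

\begin{lemmarepeat}
If $k$ is even and $0<kd\le2b$, then $C_k(a,b)\neq0$.
\end{lemmarepeat}

\begin{proof}
Write $k=2s+2$, so that $s<b$. We have
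$$ P_{a,b}(x)=(-1)^b\,a!\,b!\;x\prod_{j=1}^b\Bigl(1-\frac{x^2}{j^2}\Bigr)
\prod_{j=b+1}^a\Bigl(1+\frac xj\Bigr). $$
Put $\zeta_i=\sigma_i(1,2^{-2},\ldots,b^{-2})$ and
$\eta_i=\sigma_i(\frac1{b+1},\ldots,\frac1a)$. Then $C_k(a,b)$ is a nonzero multiple of
$$ \zeta_s\eta_1-\zeta_{s-1}\eta_3+\zeta_{s-2}\eta_5-\cdots. $$
The first term is positive, and if $d\le2$ it is the only nonzero term. Otherwise $k\le b$, and
\eqref{eq:sigma} gives, for $1\le i\le s$,
$$ i\,\zeta_i\ge\zeta_{i-1}\sum_{j=i}^b\frac1{j^2}
\ge\zeta_{i-1}\Bigl(\frac1i-\frac1{b+1}\Bigr)\ge\frac{\zeta_{i-1}}{2i}. $$
It also gives $\eta_{2i+3}\le\eta_{2i+1}\eta_1^2/6$ for $i\ge0$, where $\eta_1\le d/b$. So in
absolute value each term of the alternating sum is at most $2s^2d^2/(6b^2)<1/3$ times the one
before. The sum is therefore positive.
\end{proof}

\section{Proof of Lemma \ref{lem:kummer}}\label{app:kummer}

\setcounter{lemmarepeat}{4}
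\begin{lemmarepeat}
Suppose that $n+1=pw$ with $p$ prime and $w<p$. If $w\le k<n$ and $C_k(a,b)=0$, then $p$ divides
both $a+1$ and $b+1$. If moreover $a\ne b$, then $p$ is irregular.
\end{lemmarepeat}

\begin{proof}
Put $c=b+1$. The zeros of $(x-c)P_{a,b}(x)$ are $pw$ consecutive integers, so this polynomial is
congruent to $(x^p-x)^w$ modulo $p$. If $p\nmid c$, then $c^{p-1}\equiv1$, and
$$ P_{a,b}(x)\equiv x^w\,(x^{p-1}-1)^{w-1}\sum_{i=0}^{p-2}c^{\,p-2-i}x^i\pmod p. $$
Write $k-w=r(p-1)+i$ with $0\le i\le p-2$, so that $0\le r\le w-1$. Then
$C_k(a,b)\equiv\pm\binom{w-1}{r}c^{\,p-2-i}\not\equiv0$. Hence $p$ must divide $b+1$, and so it
also divides $a+1=pw-(b+1)$.

Now suppose that $a\ne b$. Then $w\ge3$ and $p\ge5$. Also $p$ divides $d$. We assume that $p$ is
regular and show that $C_k(a,b)\neq0$. Congruences are taken among the rational numbers with
denominator prime to $p$.

First consider $W=Q_{p-1}$. It is even, and $W=x^{p-1}-1+pA(x)$ with $\deg A\le p-3$. We have
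$$ \log\frac{s}{\sinh s}=-\sum_{u=2,4,6,\ldots}\frac{2^uB_u}{u\cdot u!}\,s^u, $$
and by the von Staudt--Clausen Theorem the coefficients with $u\le p-3$ have denominators prime
to $p$. For these $u$ it follows that $F_u(0,p)\equiv-p\,2^uB_u/(u\cdot u!)\pmod{p^2}$, which is
a form of Glaisher's congruence. By \eqref{eq:gen} and regularity, the coefficients of
$x^2,x^4,\ldots,x^{p-3}$ in $A$ are nonzero modulo $p$.

Next, grouping the zeros of $Q_n$ gives
$$ Q_n(x)=\prod_{v=1}^{w-1}\Bigl(x-p\bigl(v-\tfrac w2\bigr)\Bigr)\;
\prod_{v=0}^{w-1}W\Bigl(x-p\bigl(v-\tfrac{w-1}2\bigr)\Bigr). $$
In each product the shifts are multiples of $p$ and are symmetric about $0$. Since
$g(x-y)g(x+y)\equiv g(x)^2\pmod{y^2}$ for any polynomial $g$, we obtain
$$ Q_n\equiv x^{w-1}W^w\equiv x^{w-1}\Bigl[(x^{p-1}-1)^w+pw\,A(x)\,(x^{p-1}-1)^{w-1}\Bigr]
\pmod{p^2}. $$
Consider the even powers of $x$ in the bracket, up to $x^{w(p-1)}$, and recall that $w<p$. If
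the exponent is divisible by $p-1$, then the coefficient is prime to $p$. Otherwise the
coefficient is divisible by $p$ exactly once. Writing $Q_n=\sum q_ix^i$, we conclude that
\begin{equation}\label{eq:q}
q_i\not\equiv0\pmod{p^2}\qquad\mbox{for }w-1\le i\le n\mbox{ with }n-i\mbox{ even}.
\end{equation}
Of course $q_i=0$ when $n-i$ is odd.

Finally, \eqref{eq:centered} gives $C_k(a,b)=\sum_{i\ge0}\binom{k+i}{i}(d/2)^i\,q_{k+i}$. If
$n-k$ is even, this is congruent to $q_k$ modulo $p^2$. If $n-k$ is odd, then
$$ C_k(a,b)=\frac{(k+1)d}{2}\Bigl[q_{k+1}+\sum_{i=3,5,\ldots}\binom{k+i}{i-1}
\frac{(d/2)^{i-1}}{i}\,q_{k+i}\Bigr], $$
and the bracket is congruent to $q_{k+1}$ modulo $p^2$, because $p\mid d$ and $p\ge5$. In both
cases \eqref{eq:q} shows that $C_k(a,b)\neq0$.
\end{proof}

\section{Finiteness for Each Fixed Order}\label{app:fixed}

\begin{theoremrepeat}[Part 4]
For each $m\ge4$, only finitely many off-center equally spaced formulas with $n-k=m$ gain an
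order.
\end{theoremrepeat}

\begin{proof}
We use two classical results. Siegel [12] proved that an absolutely irreducible affine curve
over $\mathbb Q$ has finitely many integer points if it has positive genus or at least three
places at infinity. Let $H_m$ be the Hermite polynomials, defined by
$e^{xs-s^2/2}=\sum H_m(x)s^m/m!$. Schur [13] proved that $H_m(x)$ is irreducible over
$\mathbb Q$ for even $m>2$, and that $H_m(x)/x$ is irreducible for odd $m>1$.

Let $G=F_m$ for even $m$, and $G=F_m/d$ for odd $m$. By \eqref{eq:gen}, it is enough to show that
$G(d,N)=0$ has finitely many integer solutions. For $m=4$ and $m=5$ the equations are
$$ 15d^4-30Nd^2+5N^2+2N=0\qquad\mbox{and}\qquad 3d^4-10Nd^2+5N^2+2N=0. $$
Completing the square turns them into
$$ (5N-15d^2+1)^2=150d^4-30d^2+1\qquad\mbox{and}\qquad(5N-5d^2+1)^2=10d^4-10d^2+1. $$
Each quartic has distinct roots. So both curves have genus one, and Siegel's theorem applies.

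Now let $m\ge6$ and $J=\lfloor m/2\rfloor\ge3$. Give $d$ weight $1$ and $N$ weight $2$. The part
of $F_m$ of highest weight is the coefficient of $s^m$ in $e^{ds-Ns^2/6}$. So the part of $G$ of
highest weight is
$$ \frac1{m!}\prod_{j=1}^J\bigl(d^2-\theta_jN/3\bigr), $$
where the $\theta_j$ are the squares of the positive zeros of $H_m$. These factors are distinct
and irreducible over $\mathbb C$, and by Schur's theorem they are conjugate over $\mathbb Q$.
Their product is thus irreducible over $\mathbb Q$, and hence so is $G$.

Suppose that there were infinitely many integer solutions. Some absolutely irreducible component
would contain infinitely many of them. That component would equal all its conjugates, and so it
would be the whole curve. Put $N=\lambda d^2$. Then $m!\,d^{-2J}G$ is a polynomial in $\lambda$
and $1/d$, which reduces to $\prod_j(1-\theta_j\lambda/3)$ at $1/d=0$. By the Implicit Function
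Theorem, for each $j$ the curve has a branch on which $d\to\infty$ and $N/d^2\to3/\theta_j$.
These are $J\ge3$ distinct places at infinity, contradicting Siegel's theorem.
\end{proof}

\section{One Step of Look-Ahead}\label{app:skip}

\begin{theoremrepeat}
For every $k\ge1$ there is a formula for $f^{(k)}(t)$ that gains an order, whose $\delta$s are
distinct integers, and whose only positive $\delta$ is $1$. Every such formula has
$\Delta+1>e^{k-2\sqrt k-1}$.
\end{theoremrepeat}

\begin{proof}
For a finite set $S$ of positive integers, evaluate $\sigma_i$ at the reciprocals of its
elements, and put
$$ A=\sigma_{k-1}-\sigma_k,\qquad B=\sigma_{k-1}-\sigma_{k-2}. $$
Take the $\delta$s to be $1$ and the negatives of the elements of $S$. Then $P$ is a multiple of
$(1-x)\prod_{s\in S}(1+x/s)$. So we need a set with $|S|\ge k-1$ and $A=0$; such a set has
$\sigma_k>0$, and hence $n>k$. Adding a new element $s$ to $S$ replaces $A$ and $B$ by
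$$ A'=A-B/s,\qquad B'=B+(\sigma_{k-2}-\sigma_{k-3})/s. $$
By Newton's inequalities the $\sigma_i$ are log-concave. So $B>0$ implies
$\sigma_{k-2}\ge\sigma_{k-3}$, and then $B'\ge B$.

The set $\{1,\ldots,M\}$ has $A>0$ for $M=k-1$. It has $A<0$ for large $M$, because
\eqref{eq:sigma} gives $k\sigma_k\ge\sigma_{k-1}\sum_{i=k}^M1/i$. Choose the least $M\ge k-1$ for
which $\{1,\ldots,M+1\}$ has $A<0$, and start with $S=\{1,\ldots,M\}$. This set is nonempty (for
$k=1$ we get $M=1$), and it satisfies
\begin{equation}\label{eq:invariant}
A\ge0,\qquad B>A\cdot\max S.
\end{equation}

As long as $A>0$, add the element $s=\lceil B/A\rceil$, which exceeds $\max S$. Then
$0\le sA'<A$ and $B'\ge B>A>sA'$, so \eqref{eq:invariant} continues to hold. The quantity
$A\prod_{s\in S}s$ is a nonnegative integer, and it decreases strictly at every step. Hence the
process stops, with $A=0$.

For the lower bound, apply Lemma~\ref{lem:barrier} to $P$ with $z=1+1/\sqrt k$. Since
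$P^{(k)}(0)=0$, we obtain
$$ k<z\,\frac{P'(z)}{P(z)}\le\Bigl(1+\frac1{\sqrt k}\Bigr)\Bigl(\sqrt k+1+\log(\Delta+1)\Bigr). $$
As $k/(1+1/\sqrt k)\ge k-\sqrt k$, this gives $\log(\Delta+1)>k-2\sqrt k-1$.
\end{proof}

\end{document}
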